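# What Bethe Learning Forgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the Bethe approximation of the likelihood does not always reproduce the empirical marginals. Heinemann and Globerson showed that, in general, these marginals are only a convex combination of optima of the learned Bethe free energy. We show that this guarantee can hardly be improved, because the estimator can discard almost all of its input. For the fully connected binary model on $N$ variables, we construct an open set of marginals on which all but $O(N)$ of the learned couplings are exactly zero, and the estimate does not depend on $N^2/2-O(N)$ of the moments. Recovering generic marginals in this set takes $N^2/2-O(N)$ belief propagation fixed points of the learned model, which matches Carathéodory's upper bound to leading order. We also show that adding three noisy copies of each variable erases every coupling of an arbitrary model. Finally, we find a sharp threshold for data from an Ising model: moment matching holds if the Dobrushin coefficient is at most $1/2$, while almost all couplings can be erased just above $1/2$.

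&nbsp;

Maximum likelihood learning in a graphical model loses no information about the sufficient statistics. The learned model has the same marginals as the data, so inference recovers them. When inference is intractable, the log partition function is often replaced by a variational approximation. For strictly convex free energies the marginals can still be recovered, by running the matching approximate inference [3].

The Bethe free energy, which underlies belief propagation (BP), is not convex. Heinemann and Globerson [1] and Pitkow, Ahmadian and Miller [2] found marginals that are not a minimum of it for any parameters. A weaker guarantee survives: the empirical marginals lie in the convex hull of the Bethe optima of the learned model [1].

How much this guarantee is worth depends on the size of the hull. In the example of [1] it is a segment between two optima, so one extra number would restore moment matching. The experiments of [2] are similarly encouraging: averaging BP over parameters that vary along one or two directions gave good results. One might therefore hope that Bethe learning always retains the data up to a few mixing weights. We show that it does not. Our main results are:

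- On the complete graph, there is an open set of marginals for which the hull has dimension $N^2/2-O(N)$ and only $O(N)$ learned couplings are nonzero. The first bound is optimal to leading order, and the second up to a constant factor (Theorem 1).

- Nearly duplicated variables are enough to cause such a loss. If three sufficiently accurate copies of each variable are added to any positive distribution, all of the original edges receive coupling zero (Theorem 2).

- The marginals of every Ising model with Dobrushin coefficient at most $1/2$ are Bethe learnable. For any larger bound, all but a vanishing fraction of the couplings can be erased (Theorem 3).

These failures occur with a correctly specified model, unlimited data and exact optimization. No choice of inference algorithm can undo them, since different data lead to identical parameters.

## 1 The Bethe Likelihood of a Binary Model

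Let $G=(V,E)$ be a simple graph with $N$ vertices. We consider models on $x\in\{\pm1\}^V$ of the form
$$p(x;\theta)\propto\exp\Big(\sum_i h_ix_i+\sum_{ij\in E}J_{ij}x_ix_j\Big),$$
where $\theta=(h,J)\in\mathbb R^D$ and $D=N+|E|$. Marginals are written as $\mu=(m,c)\in\mathbb R^D$, with means $m_i$ and second moments $c_{ij}$. The edge tables and covariances are
$$\mu_{ij}(x_i,x_j)=\tfrac14(1+m_ix_i+m_jx_j+c_{ij}x_ix_j),\qquad \kappa_{ij}=c_{ij}-m_im_j .$$

The local polytope $\mathcal M_L$ consists of the $\mu$ whose vertex and edge tables are nonnegative. The marginal polytope $\mathcal M\subseteq\mathcal M_L$ consists of the marginals of distributions. Its interior is the set of marginals of strictly positive distributions, and also the set of marginals of the models $p(x;\theta)$ [4].

### 1.1 The Bethe Approximation

Writing $H$ for entropy and $I$ for mutual information, define
$$H_B(\nu)=\sum_iH(\nu_i)-\sum_{ij\in E}I(\nu_{ij}),\qquad F(\nu;\theta)=\theta\cdot\nu+H_B(\nu).$$
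Let $F(\theta)$ be the maximum of $F(\nu;\theta)$ over $\nu\in\mathcal M_L$, and let $M(\theta)$ be the set of maximizers. Pinsker's inequality gives
$$I(\nu_{ij})\ge\tfrac12\kappa_{ij}(\nu)^2. \tag{1}$$

Every maximizer is interior to $\mathcal M_L$. Indeed, if $m_i=\pm1$, flipping $x_i$ independently with probability $t$ gains entropy of order $t\log(1/t)$, leaves all mutual informations unchanged, and changes $\theta\cdot\nu$ by $O(t)$. If $|m_i|,|m_j|<1$, then $c_{ij}$ ranges over an interval at whose endpoints $H_B$ has infinite inward slope.

Each $\nu\in M(\theta)$ therefore satisfies $\theta=\theta^c(\nu)$, where $\theta^c=-\nabla H_B$ is the canonical parameter. Its couplings are
$$J^c_{ij}(\nu)=\frac14\log\frac{\nu_{ij}(+,+)\,\nu_{ij}(-,-)}{\nu_{ij}(+,-)\,\nu_{ij}(-,+)}. \tag{2}$$
This expression is strictly increasing in $c_{ij}$, so a maximizer is determined by its means.

We use three known facts.

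- The interior stationary points of $F(\cdot;\theta)$ are the beliefs at fixed points of BP [5]. We identify a fixed point with its beliefs.
- On a connected graph with at most one cycle, $H_B$ is strictly concave in the interior of $\mathcal M_L$, so the maximizer is unique [7].
- Every binary pairwise model with finite real parameters has finitely many BP fixed points [6, Theorem A]. This is needed only for Theorem 1.

### 1.2 The Estimator

The Bethe likelihood of marginals $\mu$ is $\ell_B(\theta;\mu)=\theta\cdot\mu-F(\theta)$. It is concave in $\theta$, and by [1, Eq. 9], $\theta$ maximizes it if and only if
$$\mu\in\operatorname{Conv}M(\theta). \tag{3}$$

**Lemma 1.** *For $\mu$ in the interior of $\mathcal M_L$, the Bethe likelihood has a unique maximizer $\theta_B(\mu)$. The map $\theta_B$ is locally bounded.*

*Proof.* If $\mathcal M_L$ contains the ball of radius $r$ around $\mu$, then $\ell_B(\theta;\mu)\le-r\|\theta\|+\max|H_B|$. Since $\ell_B(0;\mu)=-N\log2$, maximizers exist and are locally bounded.

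Let $\theta$ and $\theta'$ be maximizers. By Eq. 3, $\mu=\mathbb E\nu$ for a finitely supported random $\nu\in M(\theta)$. Then $\mathbb EH_B(\nu)=-\ell_B(\theta;\mu)=-\ell_B(\theta';\mu)$, so $\mathbb EF(\nu;\theta')=F(\theta')$. Every value of $\nu$ thus lies in $M(\theta')$, and $\theta=\theta^c(\nu)=\theta'$. □

## 2 Fibers of the Bethe Estimator

By Lemma 1 and Eq. 3, interior marginals lead to the estimate $\theta$ exactly when they lie in $\operatorname{Conv}M(\theta)$.

**Definition 1.** *The fiber of $\mu$ is $\operatorname{Conv}M(\theta_B(\mu))$. A phase decomposition of $\mu$ is a finitely supported random $\nu\in M(\theta_B(\mu))$ with $\mathbb E\nu=\mu$.*

The marginals $\mu$ are Bethe learnable in the sense of [1] exactly when their fiber is a point. In general, the dimension of the fiber counts the degrees of freedom that learning discards. By Carathéodory's theorem, there is always a phase decomposition with at most $D+1$ values.

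A first lower bound on this dimension holds for all data.

**Lemma 2.** *Let $\mu$ be interior to $\mathcal M$. Every phase decomposition of $\mu$ satisfies $\mathbb EH_B(\nu)\ge0$. If $G$ is complete and the fiber has dimension $r$, then the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the covariance matrix of $\mu$ satisfy $\sum_{j>r}\lambda_j^2<4N$.*

*Proof.* Let $\theta=\theta_B(\mu)$. Deterministic assignments have $H_B=0$, and $\mu$ is a mixture of them. Hence $\mathbb EH_B(\nu)=F(\theta)-\theta\cdot\mu\ge0$. In particular, $\mathbb E\sum_{ij\in E}I(\nu_{ij})\le N\log2$.

On the complete graph, the covariance matrix is $\operatorname{Cov}(m(\nu))+R$, where $R_{ii}=\mathbb E[1-m_i(\nu)^2]$ and $R_{ij}=\mathbb E\kappa_{ij}(\nu)$. The first term has rank at most $r$. By the Eckart–Young theorem and Eq. 1,
$$\sum_{j>r}\lambda_j^2\le\|R\|_F^2\le N+4N\log2<4N.\qquad\square$$

Thus every principal component of variance at least $2\sqrt N$ costs one dimension. This argument cannot give more than $N$ dimensions. We now show that the loss can be quadratic in $N$.

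## 3 Characterizing the Lost Information

Section 3.1 gives an exact condition for a set of edges to be erased. Sections 3.2, 3.3 and 3.4 apply it to the complete graph, to duplicated variables and to weakly coupled models.

### 3.1 A Condition Using Blocks

Partition $V$ into blocks $B_1,\dots,B_K$, and call an edge between different blocks a *cross edge*. Let $\mu^a$ be the restriction of $\mu$ to the subgraph induced by $B_a$.

**Lemma 3.** *Let $\mu$ be interior to $\mathcal M_L$. Then $\theta_B(\mu)$ vanishes on all cross edges if and only if there are jointly distributed phase decompositions $\nu^a$ of the $\mu^a$ with*
$$\operatorname{Cov}\big(m_i(\nu^a),m_j(\nu^{a'})\big)=\kappa_{ij}(\mu)\tag{4}$$
*for every cross edge $ij$, where $i\in B_a$ and $j\in B_{a'}$. In that case, $\theta_B(\mu)$ equals $\theta_B(\mu^a)$ on each block.*

*Proof.* Let $\theta$ have block parameters $\theta^a$ and zero cross couplings. Then
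$$F(\nu;\theta)=\sum_aF(\nu^a;\theta^a)-\sum_{ij\text{ cross}}I(\nu_{ij}).$$
Hence $\nu\in M(\theta)$ exactly when $\nu^a\in M(\theta^a)$ for all $a$ and $c_{ij}(\nu)=m_i(\nu)m_j(\nu)$ on all cross edges.

It follows that $\mu\in\operatorname{Conv}M(\theta)$ exactly when there are jointly distributed $\nu^a\in M(\theta^a)$ that have means $\mu^a$ and satisfy Eq. 4. Now apply Eq. 3 and Lemma 1, both to $G$ and to each block. □

The same reasoning limits what can be erased. An edge with zero coupling can be deleted without changing the means of the maximizers. Take as blocks the components of the graph of nonzero couplings of $\theta_B(\mu)$. A component with at most one cycle has a unique maximizer, so by Eq. 4 every edge of $G$ leaving it has zero covariance. A graph with fewer than $N-1$ edges is disconnected and has a tree component. We conclude:

> If $G$ is connected and no $\kappa_{ij}(\mu)$ vanishes, then $\theta_B(\mu)$ has at least $N-1$ nonzero couplings. $\quad(\ast)$

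To satisfy Eq. 4, we need to correlate the blocks in a prescribed way. Let $\mathcal Y$ be the set of vectors $(\mathbb EY_iY_j)_{ij\text{ cross}}$, where $Y$ ranges over the random vectors in $\{\pm1\}^V$ with mean zero. This set is convex and contains the all-ones vector. It also contains every $r$ with
$$\sum_j|r_{ij}|\le2/\pi\quad\text{for all }i. \tag{5}$$
Indeed, the matrix with unit diagonal, entries $\sin(\pi r_{ij}/2)$ on cross edges and zeros elsewhere is diagonally dominant. The signs of a centered Gaussian with this covariance have $\mathbb EY_iY_j=r_{ij}$. In particular, $\mathcal Y$ has nonempty interior.

**Lemma 4.** *For each $a$, let $\xi^a$ be a finitely supported random vector with mean zero, entries in $[-2,2]$ and covariance $\Sigma_a\succeq\sigma I$, where $\sigma>0$. Suppose it is indexed by at most $b$ vertices of $B_a$, including all those on cross edges. Put $\eta=\sigma/(4b)$.*

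*For every $r\in\mathcal Y$, the $\xi^a$ have a joint distribution with $\mathbb E\xi_i\xi_j=\eta^2r_{ij}$ on all cross edges, in which every combination of their values has positive probability.*

*Proof.* Draw $Y$ representing $r$, and let $Y^a$ be its restriction to the indices of $\xi^a$. Given $Y$, draw the $\xi^a$ independently, multiplying the probability of each value $\xi$ by
$$1+\eta\,\xi^{\top}\Sigma_a^{-1}Y^a .$$
This factor lies in $[1/2,3/2]$. It averages to one over $\xi$, so it defines a distribution. It also averages to one over $Y$, so each $\xi^a$ keeps its law. Finally, $\mathbb E[\xi^a\mid Y]=\eta Y^a$, which gives the stated moments. □

### 3.2 An Optimal Lower Bound on the Complete Graph

On the complete graph every vertex lies on cross edges. To use Lemma 4, we therefore need a block whose optima have means that vary in every direction. A ferromagnet with two optima supplies only one direction. The next lemma supplies all of them, and does so robustly.

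**Lemma 5.** *Let $k\ge230$, and let $G$ be the complete graph on $\binom k2$ vertices. There are a nonempty open set $W\subset\mathcal M$ and a $\sigma>0$ such that every $\mu\in W$ has a phase decomposition with $\operatorname{Cov}(m(\nu))\succeq\sigma I$.*

The proof, given in Appendix A, uses a model of pairwise comparisons among $k$ items.

**Theorem 1.** *There are absolute constants $b$, $N_0$ and $\eta>0$ with the following property. For every $N\ge N_0$, the complete graph on $N$ vertices has a partition into blocks of size at most $b$, each with a nonempty open set $W_a$ of block marginals. The number of cross edges is $L\ge\binom N2-bN/2$.*

*Let $\mu$ have any block marginals $\mu^a\in W_a$ and any cross covariances $\kappa\in\eta^2\mathcal Y$. Then:*

1. *$\mu$ is the marginal vector of a strictly positive distribution.*
2. *$\theta_B(\mu)$ vanishes on all $L$ cross edges and does not depend on $\kappa$. The fiber of $\mu$ has dimension at least $L$.*
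3. *For each choice of the $\mu^a$ and almost every $\kappa$, the vector $\mu$ is not a convex combination of $L$ or fewer BP fixed points of $\theta_B(\mu)$. This remains true if each fixed point may use its own parameter in a sufficiently small neighborhood of $\theta_B(\mu)$.*

*Proof.* The numbers $\binom{230}2,\binom{231}2,\binom{232}2$ have successive differences $230$ and $231$, so their greatest common divisor is one. Every large $N$ is therefore a sum of such numbers. Use these as block sizes, and put $b=\binom{232}2$.

Take the sets $W_a$ from Lemma 5. Interior marginals have a positive definite covariance matrix. After shrinking these sets and decreasing $\sigma$, we may thus assume that both $\operatorname{Cov}(m(\nu^a))$ and the covariance matrix of $\mu^a$ are at least $\sigma I$. There are only three block sizes, so $\sigma$ and $\eta=\sigma/(4b)$ do not depend on $N$.

For part 1, let $X^a$ have a strictly positive distribution with marginals $\mu^a$. Apply Lemma 4 to $\xi^a=X^a-m(\mu^a)$. The resulting distribution is strictly positive and has marginals $\mu$.

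For part 2, apply Lemma 4 to $\xi^a=m(\nu^a)-m(\mu^a)$. This gives Eq. 4, so by Lemma 3 the estimate vanishes on cross edges and depends only on the $\mu^a$. As $\kappa$ varies, $\mu$ fills an $L$-dimensional convex subset of one fiber.

For part 3, fix the $\mu^a$, and hence $\theta=\theta_B(\mu)$. This parameter has finitely many BP fixed points. The convex hull of at most $L$ of them has dimension less than $L$. These hulls therefore account for a null set of values of $\kappa$.

Take any other $\kappa$, and suppose that $\mu$ is a combination of $L$ fixed points of parameters arbitrarily close to $\theta$. At a fixed point, the log ratio of a message on the edge $ij$ is at most $2|J_{ij}|$ in absolute value. We may therefore pass to a subsequence along which all messages and mixing weights converge. The limit expresses $\mu$ using $L$ fixed points of $\theta$, a contradiction. □

The theorem has the following consequences:

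- The marginals it describes include an open subset of $\mathcal M$. For samples from any model with marginals in that subset, the cross couplings are almost surely estimated as exactly zero once the sample is large enough.

- The bounds are nearly the largest possible. A fiber has dimension at most $D=N(N+1)/2$, and $D+1$ optima always suffice. The theorem comes within $O(N)$ of both. By $(\ast)$, no open set can have fewer than $N-1$ nonzero couplings throughout.

- The lost covariances need not shrink with $N$. Data with independent blocks give the same estimate as data in which every cross pair has covariance $\eta^2$.

### 3.3 Nearly Duplicated Variables

The blocks in Theorem 1 are large and specially designed. When blocks are joined by single edges, two cycles of strongly correlated variables are enough. The erased dependence can then be arbitrary.

**Theorem 2.** *Suppose that each block induces a connected graph with more edges than vertices, and that any two blocks are joined by at most one edge. Let $S\in\{\pm1\}^K$ have any strictly positive distribution. Let $\mu^\circ$ be the marginals obtained by setting $X_i=S_a$ for all $i\in B_a$.*

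*For all $\mu$ in the interior of $\mathcal M$ sufficiently close to $\mu^\circ$, the estimate $\theta_B(\mu)$ vanishes on every cross edge and depends only on the block marginals.*

*Proof.* Let $\mu\to\mu^\circ$ along any sequence in the interior of $\mathcal M$. It suffices to show that Eq. 4 can eventually be satisfied. Choose a phase decomposition $\nu^a$ of each $\mu^a$.

We first show that $\nu^a$ becomes deterministic. On each edge of the block, $c_{ij}(\nu^a)\le1$ and its mean tends to $1$. Any weak limit of the law of $\nu^a$ is therefore supported on points with $c_{ij}=1$ on all block edges. At such a point, all vertices of the block have the same marginal, with some entropy $H_0$, and
$$H_B=\big(|B_a|-|E(B_a)|\big)H_0\le0 .$$
By Lemma 2, the limit has $\mathbb EH_B\ge0$. Hence $H_0=0$ almost surely, and the limit is supported on the two constant assignments.

Let $T_a\in\{\pm1\}$ be the sign of the mean of one fixed vertex under $\nu^a$, with ties broken arbitrarily. We have shown that $\mathbb E|m_i(\nu^a)-T_a|\to0$ for all $i\in B_a$. In particular, $\mathbb ET_a\to\mathbb ES_a\in(-1,1)$, and
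$$\mathbb E[m_i(\nu^a)\mid T_a]=f_i+g_iT_a,\qquad\text{with } f_i\to0,\ g_i\to1 .$$

We now choose a joint law for the $T_a$. For each cross edge $ij$, require
$$\mathbb E\big[(f_i+g_iT_a)(f_j+g_jT_{a'})\big]=c_{ij}(\mu).$$
This prescribes a value for $\mathbb ET_aT_{a'}$, and that value tends to $\mathbb ES_aS_{a'}$. Each pair of blocks receives at most one prescription. Since $S$ has a strictly positive distribution, all first and second moments sufficiently close to its own are attained by some distribution. The required joint law thus eventually exists.

Given $(T_1,\dots,T_K)$, draw the $\nu^a$ independently, each from its conditional law given $T_a$. Then Eq. 4 holds. □

For example, start with any strictly positive distribution on any graph $G_0$. Add three copies of each variable, each flipped independently with probability $\varepsilon$, and join each variable and its copies in a clique. For all small $\varepsilon>0$, Bethe learning gives coupling zero to every edge of $G_0$.

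Two cycles per block are necessary. By the argument preceding $(\ast)$, a block with at most one cycle cannot be disconnected from neighbors with which it is correlated.

### 3.4 A Sharp Threshold for Weakly Coupled Data

We next ask how weak the true interactions must be to rule out any loss. The Dobrushin coefficient of a model is
$$\alpha(\theta)=\max_i\sum_j\tanh|J_{ij}| .$$
When $\alpha<1$, BP on the true parameters converges to a unique fixed point [9]. The threshold for learning is half as large.

**Theorem 3.**

1. *If $\alpha(\theta)\le1/2$, the marginals of $p(x;\theta)$ are Bethe learnable. This holds for every graph and all fields.*
2. *For every $\alpha_0>1/2$ there are an integer $n$ and numbers $J,\delta>0$ with the following property. Take any zero-field model with $\alpha\le\delta$ on any graph $G_0$. Extend each vertex to a separate $n$-clique with couplings $J$ and zero fields. The resulting model has $\alpha<\alpha_0$. The Bethe estimate from its marginals vanishes on every edge of $G_0$ and does not depend on the true couplings of those edges.*

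*Proof.* For part 1, put $A_{ij}=\tanh|J_{ij}|$, with $A_{ij}=0$ off the edges, and let $\mu$ be the true marginals. For $i\ne j$, Dobrushin's comparison argument [8] gives
$$\tfrac12\big|\mathbb E[X_i\mid X_j=1]-\mathbb E[X_i\mid X_j=-1]\big|\le\sum_{t\ge1}(A^t)_{ij}. \tag{6}$$
We recall the argument. Run Gibbs samplers for the two conditional laws, updating the same site with an optimal coupling. Flipping $x_l$ changes the update probability at $i$ by at most $A_{il}$. In a stationary law of the coupled chain, the vector $q$ of disagreement probabilities thus satisfies $q\le e_j+Aq$. Iterating gives Eq. 6.

Eq. 6 holds for all fields. Changing $h_i$ multiplies the table $\mu_{ij}$ by a function of $x_i$, and so leaves $J^c_{ij}(\mu)$ unchanged. Choose $h_i$ so that the law of $X_i$ given $X_j$ is proportional to $\exp(J^c_{ij}x_ix_j)$. The left side of Eq. 6 is then $\tanh|J^c_{ij}|$. Summing over the neighbors of $i$, we obtain for any $\alpha<1$
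$$\sum_j\tanh|J^c_{ij}(\mu)|\le\frac{\alpha}{1-\alpha}-(A^2)_{ii}. \tag{7}$$

If $\alpha\le1/2$, the left side is strictly less than $1$: either $(A^2)_{ii}>0$, or $X_i$ is independent of the other variables. The BP update for the cavity fields of $\theta^c(\mu)$ is
$$h_{i\to j}\leftarrow h^c_i+\sum_{l\sim i,\ l\ne j}\operatorname{atanh}\big(\tanh J^c_{il}\,\tanh h_{l\to i}\big).$$
The summand is $\tanh|J^c_{il}|$-Lipschitz in $h_{l\to i}$, so the update is a contraction in the maximum norm. Hence $\mu$ is the only interior stationary point of $F(\cdot;\theta^c(\mu))$, and therefore its unique maximizer.

For part 2, fix $\beta$ with $1/2<\beta<\min(\alpha_0,1)$. Consider one $n$-clique with $\tanh J=\beta/(n-1)$, and let $c$ be its edge moment. Put $Z=n^{-1/2}\sum_iX_i$. Relative to uniform signs, the clique has density proportional to $\exp(nJZ^2/2)$, and $nJ\to\beta$.

Under uniform signs, $Z$ converges to a standard Gaussian, and $\mathbb Ee^{sZ^2/2}\le(1-s)^{-1/2}$ for $0\le s<1$. Uniform integrability thus gives, under the clique model,
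$$1+(n-1)c=\mathbb EZ^2\longrightarrow\frac1{1-\beta}>2 .$$
Fix $n$ so large that $c>1/(n-2)$.

For zero means on the $n$-clique, [1, Lemma 3] states that the Hessian of $H_B$ is not negative semidefinite when $c>1/(n-2)$. The clique marginals are therefore not a maximizer for any parameter, and a phase decomposition $\nu$ of them has at least two values. These have different means, so $m_i(\nu)$ has variance $\sigma>0$ for some vertex $i$. By the symmetry of the clique, we may take $i$ to be the vertex shared with $G_0$. Put $\eta=\sigma/4$, and choose $\delta\in(0,1)$ with
$$\beta+\delta<\alpha_0,\qquad\frac{\delta}{1-\delta}\le\frac{2\eta^2}{\pi}.$$

In the extended model, each clique meets the rest of the graph in one vertex. By sign symmetry, each clique and $G_0$ keep their original distributions. With zero means, $\kappa_{ij}=\tanh J^c_{ij}$. Applying Eq. 7 to $G_0$ shows that $\kappa/\eta^2$ satisfies Eq. 5. Lemma 4 with $b=1$ now gives Eq. 4, with the cliques as blocks. □

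Taking $G_0$ to be a large complete graph with small positive couplings, we obtain ferromagnets with $\alpha<\alpha_0$ in which a $1-o(1)$ fraction of the couplings is erased.

## 4 Related Work

The closest work is [1], which introduced Bethe learnability and proved Eq. 3. Its bounds address whether a fiber is a point, and its numerical example has two optima. Pitkow et al. [2] found the same Hessian obstruction. They showed that the time average of BP beliefs matches the data when learning reaches equilibrium, and proposed averaging over perturbed parameters. Part 3 of Theorem 1 bounds the size of such an ensemble when the perturbations are small and the matching is exact. It does not restrict ensembles with unrelated parameters. We know of no earlier lower bound on the fiber dimension or the ensemble size that is superlinear in $N$.

The mechanism in Lemma 3 is related to an observation of Welling [10]: the zero-temperature likelihood is maximized at the origin, whatever the data. The Bethe approximation assigns no entropy to the choice among optima, so it treats that choice as a zero-temperature variable. Nguyen and Berg [11] and Decelle and Ricci-Tersenghi [12] studied the failure of mean-field inversion formulas in the presence of several thermodynamic states, and proposed clustering the samples. Those formulas are different estimators from the global maximizer studied here.

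Watanabe [6] proved the finiteness theorem that we use. He also showed that disjoint subgraphs with two cycles govern the topology of BP fixed points as the fields vary. The same subgraphs appear in Theorem 2.

The use of total entropy to bound covariances in Lemma 2 is familiar from correlation rounding (e.g., [13]). Part 1 of Theorem 3 follows the strategy of [1, Section 3.3], which applies a BP uniqueness condition such as [9] to the canonical parameters. Our addition is a sharp condition on the model that generates the data.

## 5 Illustrating the Loss

The effect can be computed exactly with eight variables. Take two 4-cliques joined by one edge. Let the data come from a zero-field Ising model with moment $c=253/280$ on every clique edge and coupling $J_0$ on the joining edge. The covariance on that edge is $\tanh J_0$.

On one clique, consider the parameter with zero fields and $\tanh J=5/8$. Started from messages concentrated on $+1$, BP converges to messages of mean $1/2$. The resulting beliefs have $m_i=13/14$ and $c_{ij}=253/280$. For a ferromagnet with nonnegative fields, this initialization reaches a global Bethe optimum [14]. The sign reversal of this optimum is another one, and their equal mixture gives the clique marginals.

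By correlating the signs chosen in the two cliques, we can satisfy Eq. 4 whenever $|\tanh J_0|\le(13/14)^2$. Thus all models with
$$|J_0|\le\tfrac12\log\tfrac{365}{27}\approx1.30$$
lead to the same estimate. It has $\tanh J=5/8$ inside the cliques and zero on the joining edge. Two variables whose correlation is anywhere between $-0.86$ and $0.86$ are learned as independent.

## 6 Discussion

Failure of moment matching might have been a defect of inference alone, with the learned parameters still describing the data. Our results show that the parameters themselves can omit nearly all of it. Correlations that can be expressed through the choice among Bethe optima receive no coupling, and the weights of that choice are not stored. In the worst case, storing them takes as many numbers, to leading order, as storing the marginals.

Theorem 1 is a worst-case statement. Its set is open, but we do not claim that it has large volume, and we have not optimized the large constant $b$. For arbitrary data we have only Lemma 2.

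A gap of order $N$ also remains in the fiber dimension. We do not know whether a fiber that meets the interior of $\mathcal M$ can have the full dimension $D$. Equivalently, can the Bethe estimate be constant on an open set of data?

## A Proof of Lemma 5

Let $n=\binom k2$ and $T=\binom k3$. There is one variable $x_{uv}$ for each pair $u<v$ in $\{1,\dots,k\}$, and we write $x_{vu}=-x_{uv}$. Define
$$Q(x)=\sum_{u<v<w}\big(x_{uv}x_{uw}+x_{vu}x_{vw}+x_{wu}x_{wv}\big).$$
Let $\theta$ be the parameter of the model $p(x)\propto\exp(JQ(x))$, with $J=1/16$. It has zero fields, $3T$ couplings equal to $\pm J$, and zero on all other edges of the complete graph.

Permutations of $\{1,\dots,k\}$ act on the variables by signed permutations. These maps and the global sign change preserve both $Q$ and $H_B$. They therefore preserve the finite set $M(\theta)$.

**The means of the optima affinely span $\mathbb R^n$.** Identify $\mathbb R^n$ with the antisymmetric $k\times k$ arrays, and put $s_u=\sum_vm_{uv}$. The space splits into
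$$U=\{m: m_{uv}=z_u-z_v\text{ for some }z\in\mathbb R^k\},\qquad U^\perp=\{m:s=0\}.$$
These are the standard representation of the symmetric group and its exterior square. Both are irreducible [15, Proposition 3.12], and their dimensions differ. The only invariant subspaces are thus $0$, $U$, $U^\perp$ and $\mathbb R^n$. We show that no optimum has its means in $U$ or in $U^\perp$.

We have
$$Q(m)=\tfrac12\sum_us_u^2-\sum_{u<v}m_{uv}^2 ,$$
so $Q\le0$ on $U^\perp$. For $m\in U\cap[-1,1]^n$, normalize $\sum_uz_u=0$. Then $s_u=kz_u$ and $\sum_{u<v}m_{uv}^2=k\sum_uz_u^2$. The $z_u$ lie in an interval of length one, so $\sum_uz_u^2\le k/4$. Therefore
$$Q(m)=\frac{k(k-2)}2\sum_uz_u^2\le\frac{3k}{4(k-1)}\,T .$$

By Eq. 1, each coupled edge satisfies $J|\kappa_{ij}|-I(\nu_{ij})\le J^2/2$. For every $\nu\in\mathcal M_L$ with means $m$, it follows that
$$F(\nu;\theta)\le n\log2+JQ(m)+\tfrac32TJ^2 .$$
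Suppose that $m\in U\cup U^\perp$. Using $n=3T/(k-2)$ and $k\ge230$, we get
$$\frac{F(\nu;\theta)}{JT}\le\frac{48\log2}{k-2}+\frac{3k}{4(k-1)}+\frac3{32}\le\frac{27}{32}+\frac{35}{k-2}<1 .$$
On the other hand, the assignment with $x_{uv}=1$ for all $u<v$ has $Q=T$, so $F(\theta)\ge JT$. Thus $\nu$ is not an optimum.

The linear span of the means of the optima is invariant, so it must be $\mathbb R^n$. These means are closed under negation, so their affine span is $\mathbb R^n$ as well.

**The fiber meets the interior of $\mathcal M$.** Let $\mu^\circ$ be the average of the elements of $M(\theta)$. By symmetry, its means vanish, as do its moments of $x_{uv}x_{u'v'}$ for disjoint pairs. Its moments of $x_{uv}x_{uw}$ have a common value $\gamma$, and $\theta\cdot\mu^\circ=3TJ\gamma$. We show that $0\le\gamma<1/3$.

The uniform distribution gives $F(\theta)\ge n\log2$, while $H_B\le n\log2$ everywhere. Every optimum thus has $\theta\cdot\nu\ge0$, and so $\gamma\ge0$.

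For the upper bound, fix an optimum and a triple $u<v<w$. Put $(y_1,y_2,y_3)=(x_{uv},x_{vw},x_{wu})$, with means $t_1,t_2,t_3\in(-1,1)$. The triple contributes $-(y_1y_2+y_2y_3+y_3y_1)$ to $Q$. Define
$$\Delta=1+t_1t_2+t_2t_3+t_3t_1,\qquad P_\pm=(1\pm t_2)(1\pm t_3).$$
Then
$$\Delta=\tfrac{1+t_1}2P_++\tfrac{1-t_1}2P_-\ge\min(P_+,P_-)>0 .$$

Let $p$ be the table of $(y_2,y_3)$. By Eq. 2, $p_{+-}p_{-+}=e^{4J}p_{++}p_{--}$. Its covariance is therefore
$$\kappa_{23}=4(p_{++}p_{--}-p_{+-}p_{-+})=-4(e^{4J}-1)p_{++}p_{--}<0 .$$
Since $4p_{++}=P_++\kappa_{23}$ and $4p_{--}=P_-+\kappa_{23}$, we have $4p_{++}p_{--}\le\min(P_+,P_-)\le\Delta$. Hence $|\kappa_{23}|\le(e^{4J}-1)\Delta$, and the same bound holds for the other two pairs.

The three moments that this triple contributes to $Q$ thus sum to at most
$$1-\Delta+3(e^{1/4}-1)\Delta<1,$$
because $e^{1/4}<4/3$. Averaging over the optima gives $\gamma<1/3$.

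The comparisons in a uniformly random ordering of the $k$ items have marginals of the same symmetric form, with $\gamma=1/3$. So $\mu^\circ$ is realized by mixing this distribution, with weight $3\gamma$, and the uniform distribution, with weight $1-3\gamma>0$. It follows that $\mu^\circ$ is interior to $\mathcal M$.

**The property persists on an open set.** The intersection of the polytope $\operatorname{Conv}M(\theta)$ with the interior of $\mathcal M$ is nonempty and relatively open in that polytope. Since $M(\theta)$ is finite, we can choose a point $\mu^*$ in this intersection that lies in no lower-dimensional convex hull of a subset of $M(\theta)$.

Then $\theta_B(\mu^*)=\theta$, and the values of any phase decomposition of $\mu^*$ have the same affine span as $M(\theta)$. By the first step, their means affinely span $\mathbb R^n$. Every phase decomposition of $\mu^*$ therefore has $\operatorname{Cov}(m(\nu))\succ0$.

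Suppose that no neighborhood $W$ of $\mu^*$ and no $\sigma>0$ satisfy the lemma. Then there are marginals $\mu_t\to\mu^*$, and phase decompositions of them with at most $D+1$ values, for which the smallest eigenvalue of $\operatorname{Cov}(m(\nu))$ tends to zero. By Lemma 1, we may pass to a subsequence along which the values, their probabilities and the parameters $\theta_B(\mu_t)$ all converge.

By continuity, the limiting values are optima for the limiting parameter. Their mean is $\mu^*$, so that parameter is $\theta_B(\mu^*)$. We have obtained a phase decomposition of $\mu^*$ with singular covariance, a contradiction. □
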